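# On the Number of Variables in Integral Farkas Certificates for Knapsacks and Polyhedra with Few Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Louveaux and Weismantel certify that a system $\{Ax=b,\ Cx\le d\}$ has no integral solution by means of a system in $\operatorname{rank}(C)$ variables. For a knapsack equation $a^Tx=b$, $x\ge0$, this bound saves nothing. We ask how many variables a certificate needs when the coefficients are positive integers not exceeding $\Delta$. We show that $O(\Delta^{1/3}\log^{2/3}\Delta)$ variables suffice, which improves on $O(\sqrt\Delta)$, and that $2^{\Omega((\log\Delta)^{1/3})}$ can be necessary. So certificates, unlike solutions, cannot be confined to polylogarithmically many variables. If the polytope remains lattice point free when it is dilated by $1+\varepsilon$ about any of its points, where $0<\varepsilon\le1$, then $O(\varepsilon^{-1}\log^{5/2}\Delta)$ variables suffice. The exponent of $1/\varepsilon$ is optimal among bounds that are polylogarithmic in $\Delta$. The bound for dilated polytopes extends to several equations in nonnegative variables, but not to variables with upper bounds.

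# 1 Introduction

When a linear system has no integral solution, one would like a reason that is smaller than the system itself. For equations alone, a theorem of Kronecker says that a single integral linear form provides such a reason, see [14]. Andersen, Louveaux and Weismantel [1] extended this to systems

$$Ax=b,\qquad Cx\le d \tag{1}$$

with integral data. A *certificate in $k$ variables* for (1) consists of integral linear forms $z_i=(v^i)^Tx$, $i=1,\dots,k$, and finitely many linear inequalities in $z_1,\dots,z_k$ without a common integral solution. After substitution of the forms, each inequality must be a combination of the constraints (1), with nonnegative multipliers on $Cx\le d$.

**Theorem 1** [1] *Let $\operatorname{rank}(C)\ge1$. System (1) has no integral solution if and only if it has a certificate in at most $\operatorname{rank}(C)$ variables.*

In this count equations are free, and every independent inequality costs a variable. The bound is therefore weakest for systems in standard form, such as the knapsack equation

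$$a^Tx=b,\qquad x\ge0,\qquad a\in\{1,\dots,\Delta\}^n. \tag{2}$$

For *solutions* the count is reversed. Eisenbrand and Shmonin [6] proved that a solvable system of $m$ equations in nonnegative integers, with coefficients bounded by $\Delta$, has a solution that uses at most $2m\log(4m\Delta)$ variables. This paper asks whether certificates obey a bound of the same kind.

The closest earlier results come from mixed integer reformulations. Bader, Hildebrand, Weismantel and Zenklusen [2] describe the integer hull of a knapsack by $O(\sqrt\Delta)$ integrality constraints, and show that their method of totally unimodular decompositions cannot do better. Paat, Schlöter and Weismantel [13] obtain $O(\sqrt\delta)$ constraints for simplicial cones of determinant $\delta$. Both results describe an entire integer hull, and both yield certificates in that many variables. Lower bounds for formulations of knapsack polytopes, as in [5], concern all objective functions at once and do not apply to empty hulls. The lower bounds closest to ours are the parity examples of Bogart, O'Neill and Woods [4] for projections of normal semigroups. They are of order $\log\Delta$.

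In Section 2 we show that a lattice point free polyhedron with $l+1$ inequalities in $l$ variables and a nonzero maximal minor $\pm\delta$ has a certificate in $O(\delta^{1/3}\log^{2/3}(2\delta))$ variables. This covers (2), with $\delta=\min_ja_j$. In Section 3 we allow $l+m$ inequalities with maximal minors bounded by $\Delta$, and assume that the polyhedron stays lattice point free under dilation by $1+\varepsilon$ about its points. The number of variables then drops to $1/\varepsilon$ times a polynomial in $m$ and $\log\Delta$. In Section 4 we prove that, without such an assumption, the answer to our question is no. System (2) may need $2^{\Omega((\log\Delta)^{1/3})}$ variables, and its $0/1$ version may need $2^{\Omega(\sqrt{\log\Delta})}$. The same construction shows that the exponent of $1/\varepsilon$ in Section 3 is optimal. We do not determine the exact order of growth for (2).

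Throughout, $\log$ is the logarithm to base 2 and all implied constants are absolute. In bounds for (2) we assume $\Delta\ge2$. A set is *lattice point free* if it contains no integer point, even on its boundary. We write $s_J$ for the restriction of a vector $s$ to an index set $J$. For a subset $S$ of an abelian group, $KS$ is the set of all sums of $K$ elements of $S$.

# 2 The rank certificate revisited

We first translate certificates into geometry, in the spirit of [1]. Let $P\subseteq\mathbb R^n$ be the set of real solutions of (1). If $P$ is empty, the ordinary Farkas Lemma gives a certificate without variables.

**Lemma 1** *For $P\ne\emptyset$ the following statements are equivalent.*

*(i) System (1) has a certificate in at most $k$ variables.*

*(ii) There is a matrix $V\in\mathbb Z^{k\times n}$ such that $Vx\notin\mathbb Z^k$ for all $x\in P$.*

*(iii) There is a rational subspace $E$ of codimension at most $k$ such that $P+E$ is lattice point free.*

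**Proof:** The inequalities of a certificate are valid for $VP$, where the rows of $V$ are its forms, padded with zero rows if necessary. So (i) implies (ii). Conversely, $VP$ is a rational polyhedron. By linear programming duality, each inequality in a description of $VP$ is dominated by a combination of the constraints (1) with the same left hand side. So (ii) implies (i).

Given (ii), take $E=\ker(V)$. Given (iii), let the rows of $V$ be a basis of the lattice $E^\perp\cap\mathbb Z^n$. Then $V$ has kernel $E$ and maps $\mathbb Z^n$ onto the integer lattice, so $Vx$ is integral exactly when $x\in\mathbb Z^n+E$. ■

Equations can be eliminated at no cost. If $Ax=b$ has no integral solution, one variable suffices by Kronecker's theorem. Otherwise write the solutions as $x=x^0+By$, where $x^0$ is integral and the columns of $B$ form a basis of $\ker(A)\cap\mathbb Z^n$. The matrix $B$ has an integral left inverse $\bar B$. If $V$ satisfies (ii) for the system in $y$, then $V\bar B$ satisfies it for (1). We may choose $B$ so that the nonzero columns of $CB$ are linearly independent, and drop the remaining variables. This leaves a system

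$$Cx\le d,\qquad C\in\mathbb Z^{(l+m)\times l},\quad \operatorname{rank}(C)=l. \tag{3}$$

We call $m$ its *excess*. A system $Ax=b$, $x\ge0$ with $m$ independent equations leads to $C=-B$ and has excess $m$. It is a standard fact that the maximal minors of $B$ are, up to sign, those of $A$ divided by their greatest common divisor. In particular, (2) has excess one and maximal minors $\pm a_j/\gcd(a)$.

**Example 1.** Consider $11x_1+12x_2+13x_3+14x_4=30$, $x\ge0$. Theorem 1 promises a certificate in four variables. With $z=x_1+x_2+x_3+x_4$, however, the constraints give $11z\le30\le14z$. Since $[15/7,\,30/11]$ contains no integer, one variable is enough.

Our main tool says that few integrality conditions force a nonnegative vector of small sum to be integral. For $K=1$ this is the principle behind logarithmic formulations of disjunctions [16]. The proof uses the unique neighbour property of expanders, as in [15].

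**Lemma 2** *For positive integers $\nu$ and $K$ there is a $0/1$ matrix $R$ with $\nu$ columns and $32K\lceil\log(2\nu)\rceil$ rows with the following property. If $x\in\mathbb R^\nu_+$, $\|x\|_1\le K$ and $Rx$ is integral, then $x$ is integral.*

**Proof:** Put $t=\lceil\log(2\nu)\rceil$ and take $t$ blocks of $32K$ rows. In each column and each block, place a single one uniformly and independently at random. For a set $I$ of columns, let $\Gamma(I)$ be the set of rows with a one in some column of $I$.

Let $1\le|I|\le2K$, and expose the $t|I|$ ones of these columns one at a time. Each falls into an occupied row with conditional probability at most $1/16$. If $|\Gamma(I)|\le t|I|/2$, then at least half of them do so. This has probability at most $2^{t|I|}16^{-t|I|/2}\le(2\nu)^{-|I|}$. The sum of these bounds over all $I$ is less than one. Hence we can fix $R$ such that

$$|\Gamma(I)|>t|I|/2\quad\text{whenever }1\le|I|\le2K.$$

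Suppose that the fractional part $y=x-\lfloor x\rfloor$ has nonempty support $I$. The vector $Ry$ is integral, so its entries on $\Gamma(I)$ are at least one. Since all entries of $y$ are less than one, each row of $\Gamma(I)$ has at least two ones in the columns of $I$. Thus $|\Gamma(I)|\le t|I|/2$, which forces $|I|>2K$. Applying the expansion property to $2K$ elements of $I$ gives $|\Gamma(I)|>tK$. But $|\Gamma(I)|\le\|Ry\|_1=t\|y\|_1\le tK$, a contradiction. ■

We will apply this to the slack variables of (3), following Gomory's group approach [8]. Let $(\gamma_j)_{j\in J}$ be a finite family in an abelian group. For $z\in\mathbb Z^J$ put $\gamma(z)=\sum_jz_j\gamma_j$. Given weights $w\in\mathbb R^J$, we say that a pair $s\in\mathbb R_+^J$, $\hat s\in\mathbb Z^J$ *can be rounded* if there is a vector $z$ with

$$z\in\mathbb Z^J_+,\qquad \gamma(z)=\gamma(\hat s),\qquad w^Tz\le w^Ts. \tag{4}$$

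A set $D\subseteq J$ is *dissociated* if the $2^{|D|}$ subset sums of $(\gamma_j)_{j\in D}$ are distinct. If $D$ is maximal with this property, then every $\gamma_j$ is a $\{0,\pm1\}$-combination of $(\gamma_i)_{i\in D}$. Indeed, for $j\notin D$ two different subsets of $D\cup\{j\}$ have the same sum, and exactly one of them contains $j$.

**Lemma 3** *Suppose that no dissociated set has more than $r$ elements, and let $K$ be a positive integer. There is an integral matrix $W$ with $O(K(r+1))$ rows such that, for any weights, every pair with $Ws=W\hat s$ and $\|s\|_1\le K$ can be rounded.*

**Proof:** Let $g_1,\dots,g_\nu$ be the distinct values of the $\gamma_j$, and let $\sigma_i(s)$ be the sum of the $s_j$ with $\gamma_j=g_i$. Fix a maximal dissociated set $D$. Let column $i$ of $Y\in\{0,\pm1\}^{D\times\nu}$ express $g_i$ in terms of $(\gamma_j)_{j\in D}$. Then $\nu\le3^r$. With $R$ from Lemma 2, define $Ws=(R\sigma(s),Y\sigma(s))$.

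If $Ws=W\hat s$ and $\|s\|_1\le K$, then $\sigma(s)$ is integral. Obtain $z$ by placing each amount $\sigma_i(s)$ on an index of least weight among those with $\gamma_j=g_i$. Then $w^Tz\le w^Ts$ and $Y\sigma(z)=Y\sigma(\hat s)$. The last equation gives $\gamma(z)=\gamma(\hat s)$. ■

The next lemma needs no bound on $\|s\|_1$. It uses the bipartite decomposition of [2, 13], but on a set that is much smaller than the group.

**Lemma 4** *Let $S$ be a generating set of a finite abelian group $H$, with $0\in S$ and $KS\ne H$ for some positive integer $K$. Suppose that all $\gamma_j$ lie in $S$. There is an integral matrix $W$ with $O\big(1+\sqrt{|H|\log(2|H|)/K}\big)$ rows such that, for any weights, every pair with $Ws=W\hat s$ can be rounded.*

**Proof:** Put $S'=S+S$. We first show that $|S'|\le4|H|/K$, an estimate that goes back to Olson [12]. Kneser's theorem [10] states that

$$|X+S'|\ge|X+U|+|S'+U|-|U|$$

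for nonempty $X\subseteq H$, where $U$ is the stabilizer of $X+S'$. If $X+S'\ne H$, then $U\ne H$, and $S'$ meets at least two cosets of $U$. In that case $|X+S'|\ge|X|+|S'|/2$. For $K\ge2$ and $t=\lfloor K/2\rfloor$ we have $tS'\subseteq KS\ne H$. Induction gives $|H|\ge|tS'|\ge(t+1)|S'|/2\ge K|S'|/4$. For $K=1$ the estimate is trivial.

Let $\tau=\lceil\sqrt{|S'|\ln(2|H|)}\rceil$. We claim that $S\subseteq Y-X$ for two sets $X,Y\subseteq H$ of at most $\tau$ elements each. If $|S|\le\tau$, take $X=\{0\}$ and $Y=S$. Otherwise let $X$ consist of any $\tau$ elements of $S$, and draw $Y$ as $\tau$ independent uniform elements of $S'$. For $g\in S$, the set $Y$ misses $g+X\subseteq S'$ with probability at most $\exp(-\tau^2/|S'|)\le1/(2|H|)$. So some choice of $Y$ meets all these sets, which proves the claim.

Write each $\gamma_j$ as $y-x$ with $y\in Y$ and $x\in X$, and regard $j$ as an edge between disjoint copies of $X$ and $Y$. Let $W$ be the incidence matrix of this bipartite multigraph. It is totally unimodular, and $Wz$ determines $\gamma(z)$ for integral $z$. The polytope $\{z\ge0\mid Wz=W\hat s\}$ is integral and contains $s$. A vertex of least weight satisfies (4). ■

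These two lemmas handle all but one situation, namely a large amount placed on elements that generate their subgroup quickly. In that situation there is enough weight to pay for any element of the subgroup.

**Theorem 2** *Let $C\in\mathbb Z^{(l+1)\times l}$ have an $l\times l$ submatrix of determinant $\pm\delta$, where $\delta\ge1$. There is an integral matrix $V$, depending only on $C$, with*

$$O\big(\delta^{1/3}\log^{2/3}(2\delta)\big)$$

*rows and the following property. For every integral $d$, the system $Cx\le d$ has an integral solution if and only if it has a real solution for which $Vx$ is integral.*

**Proof:** Write the system as $C_1x\le d^1$, $c^Tx\le d_0$, with $|\det C_1|=\delta$. In terms of $s=d^1-C_1x$ it reads $s\ge0$, $w^Ts\le w_0$, where $w^T=-c^TC_1^{-1}$ and $w_0=d_0-c^TC_1^{-1}d^1$. Let $\gamma_j$ be the class of the unit vector $e_j$ in the group $\mathbb Z^l/C_1\mathbb Z^l$, which has order $\delta$. Integral points $x$ correspond to integral vectors $s$ with $\gamma(s)=\gamma(d^1)$.

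If some $w_j$ is negative, take a nonnegative vector in this class and add a large multiple of $\delta e_j$. This gives an integral solution for every $d$, and no rows are needed. So we may assume that $0\le w_1\le\dots\le w_l$.

Let $S_j=\{0,\gamma_1,\dots,\gamma_j\}$, and let $H_j$ be the subgroup generated by $S_j$. For each subgroup $H$ in the chain $H_1\subseteq\dots\subseteq H_l$ put

$$K_H=\Big\lceil\big(|H|/\log(2|H|)\big)^{1/3}\Big\rceil.$$

Split the interval $\{j\mid H_j=H\}$ into the block $J_H'$ on which $K_HS_j\ne H$ and the block $J_H''$ on which $K_HS_j=H$. The first block precedes the second, and empty blocks are ignored.

To $J_H'$ apply Lemma 4, with $K=K_H$ and $S=S_j$ for $j=\max J_H'$. To $J_H''$ apply Lemma 3, with $K=K_H$ and $r=\lfloor\log|H|\rfloor$. Each of the two matrices has $O(|H|^{1/3}\log^{2/3}(2|H|))$ rows. The orders of distinct subgroups in the chain differ by a factor of at least two. Hence the block diagonal matrix $W$ formed from all these matrices has $O(\delta^{1/3}\log^{2/3}(2\delta))$ rows. Put $E=\ker(WC_1)$, and let the rows of $V$ be a basis of $E^\perp\cap\mathbb Z^l$.

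Let $x$ be a real solution with $Vx$ integral. Then $x-\hat x\in E$ for some $\hat x\in\mathbb Z^l$. The vectors $s=d^1-C_1x$ and $\hat s=d^1-C_1\hat x$ satisfy $Ws=W\hat s$. It suffices to round this pair, because a vector $z$ as in (4) corresponds to an integral solution. Call $H$ *heavy* if $\|s_{J''_H}\|_1>K_H$.

*Case 1:* No subgroup is heavy. Then Lemmas 3 and 4 round each block separately.

*Case 2:* There is a largest heavy subgroup $H$. Put $i=\min J_H''$ and $i'=\max J_H''$. The blocks after $i'$ are rounded as in Case 1. The element $\sum_{j\le i'}\hat s_j\gamma_j$ lies in $H=K_HS_i$. It is therefore a sum of at most $K_H$ terms from $\gamma_1,\dots,\gamma_i$, with repetitions allowed. Let $z_1,\dots,z_{i'}$ be the multiplicities. Then

$$\sum_{j\le i'}w_jz_j\le K_Hw_i\le\sum_{j\in J_H''}w_js_j\le\sum_{j\le i'}w_js_j,$$

so (4) holds.

The converse implication in the theorem is immediate. ■

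Eliminating the equation in (2) gives the following bound.

**Corollary 3** *Let $\delta=\min_ja_j$. If (2) has no integral solution, then it has a certificate in $O(\delta^{1/3}\log^{2/3}(2\delta))$ variables. If $\gcd(a)=1$, the same forms serve for all such right hand sides $b$.*

The matrix in Theorem 2 depends on the order of the weights $w_j$, whereas the matrix of [13] serves for all weights. A certificate has to deal with only one weight vector, and this is what allows the smaller exponent.

# 3 From simplices to polyhedra with few facets

We now turn to systems of arbitrary excess. Much smaller certificates exist when the system is not too close to being feasible.

**Definition 1** *Let $\varepsilon>0$. A polyhedron $P$, or a system that defines it, is $\varepsilon$-free if $\bar x+(1+\varepsilon)(P-\bar x)$ is lattice point free for every $\bar x\in P$.*

This property is preserved by the elimination of equations. It follows from integral infeasibility whenever all slacks on $P$ are less than $1/\varepsilon$. Indeed, all slacks on the dilated sets then exceed $-1$, so any integer point in one of them would lie in $P$.

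**Example 1 revisited.** The form $z$ ranges over an interval of length $45/77$. With $\varepsilon=1/5$, its values on all the dilated sets lie in $[156/77,\,219/77]$, which is strictly between $2$ and $3$. So the system is $1/5$-free.

For the rest of this section consider (3) with $m\ge1$. Let $\Delta$ be the largest absolute value of an $l\times l$ minor of $C$, and put

$$L=2\log\Delta+4m\log(4m).$$

Let $\gamma_j$ be the class of $e_j$ in $\mathbb Z^{l+m}/C\mathbb Z^l$. The following lemma is a variant of the pigeonhole argument in [6].

**Lemma 5** *Every dissociated set for the family $(\gamma_j)$ has at most $L$ elements.*

**Proof:** Split $C$ into row blocks $C_1$ and $C_2$ with $|\det C_1|=\Delta$. By Cramer's rule, the entries of $\Theta=C_2C_1^{-1}$ lie in $[-1,1]$. For $s=(s^1,s^2)$, split in the same way, put $\theta(s)=s^2-\Theta s^1\in\mathbb R^m$.

Let $D$ be dissociated with $|D|=r$, and consider the $0/1$ vectors supported on $D$. At least $2^r/\Delta$ of them have $s^1$ in one class modulo $C_1\mathbb Z^l$. For two of these, the difference of the values of $\theta$ is integral. It is nonzero, since otherwise the vectors would differ by an element of $C\mathbb Z^l$. Each coordinate of $\theta$ ranges over an interval of length at most $r$. Hence $2^r\le\Delta(r+1)^m$.

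Suppose that $r>L$. Then $\Delta<2^{r/2}$ and $t:=r/(2m)>2\log(4m)\ge4$. So $2^{t/2}>4m$ and $2^{t/2}\ge t$, which gives $2^t>2r\ge r+1$. Thus $(r+1)^m<2^{r/2}$, a contradiction. ■

The idea is now to treat slacks of small range exactly, by Lemma 3. Slacks of large range are treated approximately, and the dilation absorbs the error.

**Theorem 4** *Let $0<\varepsilon\le1$. If the system (3) is $\varepsilon$-free, then it has a certificate in*

$$O\big(mL^{5/2}/\varepsilon\big)$$

*variables.*

**Proof:** We may assume that $P=\{x\mid Cx\le d\}$ is nonempty. Let $Q=\{d-Cx\mid x\in P\}$ and $K=\lceil L^{3/2}/\varepsilon\rceil$. Let $J_2$ be the set of indices $j$ for which some $s^j\in Q$ has $s^j_j\ge K$, and let $J_1$ be its complement.

The polyhedron $Q$ is pointed. Its vertices have at most $m$ nonzero coordinates, and its recession directions vanish on $J_1$. Hence $\|s_{J_1}\|_1\le mK$ for all $s\in Q$. Let $W_1$ be the matrix from Lemma 3 for the index set $J_1$ and the bound $mK$. By Lemma 5 it has $O(mKL)$ rows.

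Let $D$ be a maximal dissociated subset of $J_2$, and put $r=|D|\le L$. Let the columns of $W_2\in\{0,\pm1\}^{D\times J_2}$ express the $\gamma_j$, $j\in J_2$, in terms of $(\gamma_i)_{i\in D}$. We take unit vectors for the columns in $D$. The subspace

$$E=\{x\mid W_1(Cx)_{J_1}=0,\ W_2(Cx)_{J_2}=0\}$$

has codimension $O(mKL)$. By Lemma 1 it suffices to show that $P+E$ is lattice point free.

Suppose that $x\in P$, $\hat x\in\mathbb Z^l$ and $x-\hat x\in E$. Put $s=d-Cx$ and $\hat s=d-C\hat x$. Lemma 3 gives a nonnegative integral vector $z_{J_1}$ with $\gamma(z_{J_1})=\gamma(\hat s_{J_1})$.

By Carathéodory's theorem there is $y\in\mathbb R_+^{J_2}$ with at most $r$ nonzero entries and $W_2y=W_2s_{J_2}=W_2\hat s_{J_2}$. Round the entries of $y$ independently up or down so that their expectations are preserved, and call the result $\tilde y$. Each entry of $u=W_2(y-\tilde y)$ has mean zero and variance at most $r/4$. So for some outcome $\|u\|_1\le r^{3/2}/2\le\varepsilon K$.

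The vector $u$ is integral. Let $z_{J_2}$ be obtained from $\tilde y$ by adding $u$ on the coordinates in $D$. Then $W_2z_{J_2}=W_2\hat s_{J_2}$, and hence $\gamma(z_{J_2})=\gamma(\hat s_{J_2})$.

Together the two parts form a vector $z=d-Cx'$ with $x'\in\mathbb Z^l$. Its negative part $z^-=\max(-z,0)$ is supported on $J_2$ and satisfies $\|z^-\|_1\le\varepsilon K$. It is nonzero, because $P$ is lattice point free. The point

$$\bar s=\sum_{j\in J_2}\frac{z_j^-}{\|z^-\|_1}\,s^j$$

lies in $Q$ and satisfies $\varepsilon\bar s\ge z^-$. Write $\bar s=d-C\bar x$. The slack vector of $x''=(x'+\varepsilon\bar x)/(1+\varepsilon)$ is $(z+\varepsilon\bar s)/(1+\varepsilon)\ge0$, so $x''\in P$. Then $x'=\bar x+(1+\varepsilon)(x''-\bar x)$ contradicts $\varepsilon$-freeness. ■

For systems in standard form, the bound depends neither on the number of variables nor on the right hand side.

**Corollary 5** *Let $A\in\mathbb Z^{m\times n}$ have rank $m\ge1$ and $m\times m$ minors at most $\Delta$ in absolute value. Let $b$ be integral and $0<\varepsilon\le1$. If $Ax=b$, $x\ge0$ is $\varepsilon$-free, then it has a certificate in*

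$$O\big(\varepsilon^{-1}m\,(m\log(4m)+\log\Delta)^{5/2}\big)$$

*variables. For (2) this is $O(\varepsilon^{-1}\log^{5/2}\Delta)$.*

It remains to decide whether $\varepsilon$ can be removed from this statement.

# 4 An obstruction to small certificates

As in [4], we reduce the forms of a certificate modulo two and look for a half-integral solution on which they are all integral. The new ingredient is a family of vectors for which every binary code of small redundancy has a codeword whose support contains a point outside the real span of the others. We need two lemmas.

The first is the rank argument of Frankl and Wilson [7], combined with the product bound for ranks used by Lubetzky and Stav [11]. Let $q$ be a power of two, put $N=5q$, and let $\mathcal F$ be the family of all $(2q-1)$-element subsets of $\{1,\dots,N\}$.

**Lemma 6** *Let $k\le2^q$, and let a vector $v_h\in\mathbb Z^k$ be given for each $h\in\mathcal F$. There exist $Z\subseteq\mathcal F$ and $g\in Z$ such that*

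$$|Z|\le k+1,\qquad\sum_{h\in Z}v_h\in2\mathbb Z^k,\qquad|g\cap h|=q-1\ \text{ for all }h\in Z\setminus\{g\}.$$

**Proof:** We work over $\mathbb F_2$. It suffices to find $g$ such that $v_g$ lies in the span of $\{v_h\mid|g\cap h|=q-1\}$, since $v_g$ is then a sum of at most $k$ of these vectors. Suppose that there is no such $g$. Then for each $g$ there is $u_g\in\mathbb F_2^k$ with $u_g^Tv_g=1$ and $u_g^Tv_h=0$ whenever $|g\cap h|=q-1$.

By Lucas' theorem, $\binom t{q-1}$ is odd exactly when $t\equiv-1\pmod q$. For $0\le t\le2q-1$ this means $t\in\{q-1,\,2q-1\}$. Therefore the matrix with entries

$$\binom{|g\cap h|}{q-1}u_g^Tv_h=\sum_{|I|=q-1}\ \sum_{i=1}^k\big(\mathbf 1_{I\subseteq g}\,u_{g,i}\big)\big(\mathbf 1_{I\subseteq h}\,v_{h,i}\big),\qquad g,h\in\mathcal F,$$

is the identity. The right hand side shows that its rank is at most $k\binom N{q-1}$. Hence

$$k\ge\binom{5q}{2q-1}\Big/\binom{5q}{q-1}=\prod_{i=0}^{q-1}\frac{3q+2+i}{q+i}>2^q,$$

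a contradiction. ■

The set $Z$ depends on the certificate, and so does the right hand side that it produces. The second lemma packs many right hand sides into one equation.

**Lemma 7** *Let $I$ be $[0,\infty)$ or $[0,1]$. Let $\alpha$ be a vector of positive integers and $T$ a positive integer. Let $\mathcal G$ be the set of $\beta\in\{1,\dots,T\}$ for which $\alpha^Tx=\beta$ has no integral solution with entries in $I$. Then*

$$2\alpha^Tx+\sum_{\beta\in\mathcal G}(4T+1-2\beta)\,y_\beta=4T+1,\qquad\text{all }x_j,y_\beta\in I, \tag{5}$$

*has no integral solution. If (5) has a certificate in $k$ variables, then there is an integral matrix $V$ with $k$ rows such that $Vx\notin\mathbb Z^k$ whenever $x$ has entries in $I$ and $\alpha^Tx\in\mathcal G$.*

**Proof:** In an integral solution, $\sum_\beta y_\beta$ is odd by parity. It is less than two, because each $y_\beta$ has coefficient at least $2T+1$. So $y=e_\beta$ for some $\beta\in\mathcal G$, and $\alpha^Tx=\beta$, which is impossible.

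Write the forms of a certificate as $Vx+V'y$. If $x$ has entries in $I$ and $\alpha^Tx=\beta\in\mathcal G$, then $(x,e_\beta)$ satisfies (5). So $Vx+V'e_\beta$ is not integral, and neither is $Vx$. ■

We can now prove the lower bound. In part (a), squaring a linear form turns a hyperplane into a face of a cone, a device familiar from the work of Kahn and Kalai [9].

**Theorem 6** *Let $k\ge2$ be an integer.*

*(a) There is a system $a^Tx=b$, $x\ge0$, with integers $1\le a_j\le b$ and $\log b=O(\log^3k)$, that has no integral solution and no certificate in at most $k$ variables. It is $\varepsilon$-free for every $\varepsilon\le1/(2k+3)$.*

*(b) There is a system $a^Tx=b$, $0\le x\le1$, with integers $1\le a_j\le b$ and $\log b=O(\log^2k)$, that has no integral solution and no certificate in at most $k$ variables. It is $\varepsilon$-free for every $\varepsilon<1$.*

**Proof:** Let $q$ be the least power of two with $q\ge\log k$, so that $N\le10\log k$. Identify each $h\in\mathcal F$ with its incidence vector $(h_1,\dots,h_N)$. Fix an injective map $\phi:\mathcal F\to\{1,\dots,2^N\}$. To each $h$ we attach a vector $c_h\in\mathbb Z^\mu$:

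$$\begin{aligned}
&\text{(a)}\quad c_h=\big(h_ih_{i'}\phi(h)^e\big)_{1\le i,i'\le N,\ e\in\{0,1,2\}},&&\mu=3N^2,\\
&\text{(b)}\quad c_h=\big(h_i\phi(h)^e\big)_{1\le i\le N,\ e\in\{0,1\}},&&\mu=2N.
\end{aligned}$$

Its entries $c_{h,0},\dots,c_{h,\mu-1}$ lie between $0$ and $4^N$. With $M=2^{3N+3}$, put

$$\alpha_h=2\Big(M^\mu+\sum_{i=0}^{\mu-1}c_{h,i}M^i\Big),\qquad\text{so that }2M^\mu\le\alpha_h<4M^\mu.$$

Our system is (5). In case (a) we take $I=[0,\infty)$ and $T=2(k+1)M^\mu$. In case (b) we take $I=[0,1]$ and $T=2^{N+2}M^\mu$.

The right hand side $b=4T+1$ is at least as large as every coefficient, and $\log b=O(\mu N)$, as claimed. By Lemma 7 there is no integral solution. In case (a), every real solution has $y_\beta<2$ and $x_h\le b/(4M^\mu)<2k+3$. In case (b), all slacks are at most one. The statements about $\varepsilon$ now follow from the remark after Definition 1.

Suppose that there is a certificate in at most $k$ variables. Padding it with zero forms if necessary, we obtain a matrix $V$ with $k$ rows from Lemma 7. Apply Lemma 6 to the columns of $V$ to get $Z$ and $g$. Put

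$$f(h)=|g\cap h|-(q-1)=\sum_{i=1}^N\Big(g_i-\frac{q-1}{2q-1}\Big)h_i,\qquad\psi(h)=f(h)\big(\phi(h)-\phi(g)\big).$$

Then $f(g)=q$, the function $f$ vanishes on $Z\setminus\{g\}$, and $\psi$ vanishes on $Z$. Moreover,

$$\psi(h)=0\text{ and }h\ne g\quad\text{imply}\quad f(h)=0. \tag{6}$$

Define $x^*_h=1/2$ for $h\in Z$. In case (b), put $x^*_h=1$ whenever $\psi(h)>0$. All other entries of $x^*$ are zero. Then $Vx^*$ is integral, and $\beta=\alpha^Tx^*$ is an integer between $1$ and $T$. We show that $\beta\in\mathcal G$, which contradicts the property of $V$.

Suppose that $z$ is integral, has entries in $I$, and satisfies $\alpha^Tz=\beta$. Then $\|z\|_1\le2\|x^*\|_1\le2^{N+1}$. Thus the numbers $2\sum_hz_hc_{h,i}$ and $2\sum_hx^*_hc_{h,i}$ are nonnegative integers less than $M$. Both are equal to the $i$-th digit of $\beta$ in base $M$. It follows that

$$\sum_{h\in\mathcal F}(z_h-x_h^*)\,c_h=0. \tag{7}$$

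*Case (a):* Both $f(h)^2$ and $\psi(h)^2$ are linear functions of $c_h$. By (7),

$$\sum_hz_h\psi(h)^2=\sum_hx_h^*\psi(h)^2=0.$$

Since $z\ge0$, it is supported where $\psi$ vanishes. Using (6) and (7), we get

$$q^2z_g=\sum_hz_hf(h)^2=\sum_hx_h^*f(h)^2=q^2/2.$$

*Case (b):* Both $f(h)$ and $\psi(h)$ are linear functions of $c_h$. By (7), $\sum_h(z_h-x_h^*)\psi(h)=0$. No term of this sum is positive, so $z_h=x_h^*$ whenever $\psi(h)\ne0$. Using (6) and (7), we get

$$0=\sum_h(z_h-x_h^*)f(h)=q\,(z_g-1/2).$$

In both cases $z_g=1/2$, which is impossible. This completes the proof. ■

We restate the theorem in terms of the parameters of Sections 2 and 3.

**Corollary 7** *There is a constant $c>0$ such that the following statements hold.*

*(i) For every sufficiently large $\Delta$, some system (2) without integral solutions needs more than $2^{c(\log\Delta)^{1/3}}$ variables in every certificate. If the bounds $x\le1$ are added, some such system needs more than $2^{c\sqrt{\log\Delta}}$.*

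*(ii) For every $0<\varepsilon\le1/7$, some $\varepsilon$-free system (2) with $\log\Delta=O(\log^3(1/\varepsilon))$ needs more than $(1/\varepsilon-3)/2$ variables in every certificate.*

**Proof:** In each statement, apply Theorem 6 with $k$ equal to the integer part of the claimed bound. ■

By (ii), Corollary 5 becomes false if $\varepsilon^{-1}$ is replaced by $\varepsilon^{-\eta}$ with $\eta<1$, whatever fixed power of $\log\Delta$ is allowed. By Theorem 6(b), it also fails for variables with upper bounds, even when $\varepsilon=1/2$. This is consistent with Theorem 4, because upper bounds make the excess large.

Our bounds carry over to the setting of [4]. The *normalescence rank* of a numerical semigroup $\mathcal S$ is the least $k$ such that $\mathcal S=\pi(\mathcal C\cap\mathbb Z^k)$ for a rational polyhedral cone $\mathcal C\subseteq\mathbb R^k$ and an integral linear form $\pi$.

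**Corollary 8** *Let $\rho(\delta)$ be the largest normalescence rank of a numerical semigroup whose least positive element is at most $\delta$. There are constants $c,c'>0$ such that, for all sufficiently large $\delta$,*

$$2^{c(\log\delta)^{1/3}}\le\rho(\delta)\le c'\,\delta^{1/3}\log^{2/3}\delta.$$

**Proof:** Let $a_1,\dots,a_n$ be generators of $\mathcal S$ with $\gcd(a)=1$, and let $V$ contain the forms from Corollary 3. Put $\mathcal C=\{(a^Tx,Vx)\mid x\ge0\}$, and let $\pi$ be the first coordinate. Then $\pi$ maps the integer points of $\mathcal C$ onto $\mathcal S$. This proves the upper bound.

For the lower bound, let $\mathcal S$ be generated by the coefficients $a_j$ from Theorem 6(a), so that $b\notin\mathcal S$. These coefficients are relatively prime, since they include $b-2$ and $b-4$. Suppose that $\mathcal S=\pi(\mathcal C\cap\mathbb Z^{k'})$. Choose columns $v_j\in\mathcal C\cap\mathbb Z^{k'}$ with $\pi(v_j)=a_j$. If $x\ge0$ and $a^Tx=b$, then $Vx\in\mathcal C$ and $\pi(Vx)=b$, so $Vx$ is not integral. By Lemma 1 and Theorem 6(a), $k'>k$. Now choose $k$ as in Corollary 7(i). ■

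The lower bounds rely on the fact that a certificate fixes its forms in advance. If forms may be chosen adaptively, the divide and conquer method of [3] does much better. Branch on the value of $\sum_{j\in J}a_jx_j$, where $J$ contains half of the variables. One of the two resulting equations has no nonnegative integral solution, and we continue with that one. Each branch ends after at most $\lceil\log n\rceil+1$ forms, which is $O(\log\Delta)$ when the coefficients are distinct. Corollary 7 thus separates the certificates of Theorem 1 from adaptive ones by more than any polynomial.

We have counted only variables, and we make no claim about the time needed to find or to check a certificate. For the knapsack equation (2), the worst-case number of variables lies between $2^{\Omega((\log\Delta)^{1/3})}$ and $O(\Delta^{1/3}\log^{2/3}\Delta)$. We do not know whether it is at least a fixed positive power of $\Delta$.
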